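# Adding Taxa Recovers the Tree Under Reversible Models with Arbitrary Rates Across Sites

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steel, Székely and Hendy showed that, when sites evolve at rates drawn from an unknown distribution, all trees on a given finite set of taxa can generate the same expected pattern frequencies. We show that adding taxa removes this obstacle. For any stationary reversible substitution process, any rate distribution, and any tree on an infinite set of taxa, the pattern frequencies determine the tree and, up to scale, its edge lengths. Neither the rate matrix nor the rate distribution need be known, and no bounds or genericity conditions are imposed. Each resolved quartet is settled by finitely many taxa, and can be estimated consistently as the numbers of taxa and sites grow.

For the symmetric two-state model with finite mean rate, we also bound the ambiguity that remains with $n$ taxa, wherever they are placed. A quartet is determined once its interior edge exceeds a constant multiple of $n^{-1/7}$, the constant depending only on its diameter and the true rate distribution. An interior edge of order $n^{-7}$ can be lost, even if all rates lie between 1 and 2.

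## INTRODUCTION

Some sites in a gene change far more quickly than others, and the distribution of their rates is seldom known. One would like to estimate an evolutionary tree without guessing this distribution. This is possible only if the tree is determined by the *sequence spectrum*, the list of expected frequencies of the site patterns.

Steel, Székely and Hendy (1994) showed that it need not be. Under the symmetric two-state model, every tree on $n$ taxa can be given edge lengths and a rate distribution so that all the trees have one spectrum. They recovered the tree under a molecular clock, or under restrictions on the rates, and asked what other conditions would suffice in this and more general models. Certain models have linear invariants that reveal the topology whatever the rates (Lake, 1987), but these models are special. Further ambiguities, concerning edge lengths and pairwise comparisons, were found by Evans and Warnow (2004) and Steel (2009).

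Most positive results since then restrict the mixing distribution. Gamma rates are treated by Allman, Ané and Rhodes (2008) and Wu and Susko (2010), and gamma rates with invariable sites by Chai and Housworth (2011). Rhodes and Sullivant (2012) treat finite mixtures with generic parameters on large trees.

The closest work to ours is that of Mossel and Roch (2013), who saw that a large tree lets one estimate the rate of each site. For symmetric models, they proved that two sufficiently large binary trees have different spectra, provided that both have edge lengths in a fixed interval $[f,g]$ and that both rate distributions satisfy a fixed regularity bound. They also gave an efficient reconstruction algorithm. Their hypotheses ensure that there are many pairs of taxa at a moderate distance, and they exclude the examples of Steel *et al.* as rival explanations of the data.

Here we show that, for recovering the tree in the limit, no such hypotheses are needed. Theorem 2 concerns a stationary reversible process, with a single unknown rate matrix and an arbitrary unknown rate distribution. As taxa are added, in any manner at all, every sequence of models that fits the spectrum recovers each ratio of distances in the true tree. The added taxa may be ever more remote outgroups, or ever closer relatives of one another. The conclusion holds even in cases where infinitely many taxa fail to determine the rate distribution.

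Theorem 3 asks how many taxa are needed under the symmetric two-state model, when the true rate distribution has finite mean. The ambiguity in a quartet decreases as a power of $n$, uniformly over all placements of the other taxa and all rival models, and no faster decrease than a power is possible. It follows that large binary trees with edge lengths between $n^{-1/22}$ and $n^{1/22}$ are determined outright. These results concern the spectrum, and we make no claim that short sequences suffice.

The examples of Steel *et al.* rest on the freedom of Laplace transforms at finitely many points. Our argument rests on a complementary rigidity, which we now state and which is proved in the Appendix. Let $\varphi$ and $\psi$ be nonconstant Laplace transforms of finite measures on $[0,\infty)$, with $\psi(0)\le\varphi(0)$. Their *link* $H:[0,\infty)\to[0,\infty]$ is defined by
$$\psi(H(x))=\varphi(x),$$
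with the conventions that $H(x)=0$ if $\varphi(x)\ge\psi(0)$, and $H(x)=\infty$ if $\varphi(x)\le\psi(\infty)$. The link is continuous and nondecreasing. On the open interval $I=\{0<H<\infty\}$ it is analytic, with $H'>0$.

**Theorem 1.**

(1) *Suppose $H$ is finite everywhere and unbounded. Then every sequence $X_m\to\infty$ has a subsequence along which $H'(X_m+z)$ tends to a constant $c\in[0,\infty]$, uniformly for $z$ in bounded sets.*

(2) *Suppose $p<p'$ lie in $I$, and $H(p'+z_k)-H(p+z_k)$ is constant along a sequence of nonzero numbers $z_k\to0$. Then $H(x)=c\max(x-\xi,0)$ for some constants $c>0$ and $0\le\xi<p$.*

## EVOLUTION AT A RANDOM RATE

A *tree* on a finite set of taxa has the taxa as its leaves, and has positive edge lengths. It need not be binary. It is determined by the path lengths $d(a,b)$ between taxa. Of the three sums
$$d(a,b)+d(u,v),\qquad d(a,u)+d(b,v),\qquad d(a,v)+d(b,u),$$
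the two largest are equal. The tree *displays* the quartet $ab|uv$ when the first sum is strictly the smallest, and the gap is then twice the length of the quartet's interior edge. In every case the smallest sum equals
$$x(a,b,u,v)=d(a,b)+d(u,v)-\big|d(a,u)-d(b,u)-d(a,v)+d(b,v)\big|. \tag{1}$$
We write
$$d(w;a,b)=\tfrac12\big(d(w,a)+d(w,b)-d(a,b)\big)$$
for the distance from $w$ to the path joining $a$ and $b$. It is positive for distinct taxa. A tree on the infinite set $\{1,2,\dots\}$ is a metric $d$ whose restriction to each finite subset comes from a tree.

A *model* $M=(d,Q,\mu)$ consists of a tree, an irreducible reversible rate matrix $Q$ on $r\ge2$ colors, and a probability distribution $\mu$ on $[0,\infty)$ that is not concentrated at 0. Each site independently draws a rate $s$ from $\mu$. It then evolves on the tree from the stationary distribution $\pi$ of $Q$, with transition matrix $e^{stQ}$ on an edge of length $t$. Let $\chi_a$ be the resulting color of taxon $a$. The *spectrum* on a finite set of taxa is the joint distribution of their colors. Put
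$$\varphi(x)=\int e^{-sx}\,d\mu(s).$$
Multiplying $d$ or $Q$ by a constant, and dividing the rates by that constant, leaves the spectrum unchanged. We call this *rescaling*.

Write $\langle\cdot\rangle$ for the mean under $\pi$. Suppose that $Qf=-f$ with $\langle f^2\rangle=1$, and that $Qh=-\kappa h$. Conditioning on the rate and on the colors of the interior vertices gives
$$\mathbb E\,f(\chi_a)f(\chi_b)=\varphi(d(a,b)), \tag{2}$$
$$\mathbb E\,f(\chi_a)f(\chi_b)h(\chi_w)=\langle f^2h\rangle\,\varphi\big(d(a,b)+\kappa\,d(w;a,b)\big), \tag{3}$$
$$\mathbb E\,f(\chi_a)f(\chi_b)f(\chi_u)f(\chi_v)=\int e^{-s\,x(a,b,u,v)}\,\langle f^2\,e^{stQ}f^2\rangle\,d\mu(s). \tag{4}$$
In (4), $t\ge0$ is the length of the interior edge. By reversibility, the last factor in the integrand lies between $1$ and $\langle f^4\rangle$. Identities (2) and (3) are those used by Allman *et al.* (2008) for gamma rates.

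## ADDITION OF TAXA

**Theorem 2.** *Let $M=(d,Q,\mu)$ be any model on the taxa $1,2,\dots$.*

(1) *Let $M_n=(d_n,Q_n,\mu_n)$ be any sequence of models on the same colors, each taxon belonging to all but finitely many of them. Suppose that, on every finite set of taxa, the spectrum of $M_n$ converges to that of $M$. Then, for all $a$ and $b$,*
$$\frac{d_n(a,b)}{d_n(1,2)}\longrightarrow\frac{d(a,b)}{d(1,2)}.$$

(2) *Consequently:*

(i) *Every model on all the taxa that has the same spectra as $M$ has the same tree, up to scale.*

(ii) *For each quartet displayed by $d$ there is an $n_0$ such that, for $n\ge n_0$, the quartet is displayed by every model having the same spectrum as $M$ on the first $n$ taxa.*

(iii) *Given $N$ sites for the first $n$ taxa, there is an estimator, using no knowledge of $M$, for which each ratio of distances converges in probability to its true value whenever $n,N\to\infty$. Maximum likelihood over all models has this property if, in addition, $N/r^n\to\infty$.*

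**Remarks:** No moment of $\mu$ is assumed finite. The convergence is for each fixed pair of taxa, and $n_0$ depends on $M$ and on the quartet. In (iii), any model whose log-likelihood is within 1 of the supremum may be used.

The theorem cannot be proved by first recovering $\mu$. Take two symmetric colors and the infinite star with edge lengths $3,9,27,\dots$. Its spectra depend only on the values $\varphi(x)$, where $x\ge0$ runs over the sums of an even number of these lengths. Since $\sum 1/(1+x)<\infty$, Müntz's theorem gives a nonzero signed measure on $[0,1]$ that annihilates $1$ and every $t^{1+x}$. Multiply it by $t$, normalize its positive and negative parts, and put $s=-\log t$. This gives two mutually singular rate distributions with the same spectra on the same infinite tree.

**Proof:** For part (1), it is enough to show that every subsequence has a further subsequence with the required limits. We therefore pass to subsequences freely. We may assume that each ratio $d_n(a,b)/d_n(1,2)$ converges in $[0,\infty]$, and that the topology which $d_n$ induces on each four taxa is eventually constant. Let $\varphi_n$ be the Laplace transform of $\mu_n$.

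*Observable lengths.* The stationary distributions $\pi_n$ converge to $\pi$. Choose a $\pi_n$-orthonormal eigenbasis of $-Q_n$, beginning with the constant 1 and ordered by increasing eigenvalue. We may assume that it converges to a $\pi$-orthonormal basis.

The matrix of conditional probabilities of $\chi_2$ given $\chi_1$ is $\varphi_n(-d_n(1,2)Q_n)$, and it converges to $\varphi(-d(1,2)Q)$. The limiting basis therefore consists of eigenvectors of the latter matrix. As $\varphi$ is strictly decreasing, they are eigenvectors of $Q$.

Let $f_n\to f$ be the last basis vectors. Rescale the rate matrices so that $Q_nf_n=-f_n$ and $Qf=-f$. All eigenvalues of $-Q_n$, and hence all its diagonal entries, are now at most 1. There are two possibilities.

*Type I: $f^2$ is not constant.* Then $\langle f^2h\rangle\ne0$ for some nonconstant basis vector $h=\lim h_n$. Write $Qh=-\kappa h$ and $Q_nh_n=-\kappa_nh_n$, so that $\kappa>0$ and $0<\kappa_n\le1$. We may assume that $\kappa_n\to\kappa^*$.

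*Type II: $f^2\equiv1$.* Then the mean of $f_n^4$ under $\pi_n$ tends to 1.

An *observable length* $x$ is either a distance $d(a,b)$ or a *compound* length. The compound lengths are the numbers $d(a,b)+\kappa d(w;a,b)$ in type I, and $x(a,b,u,v)$ in type II, for distinct taxa. Let $y_n$ be the same expression formed from $d_n$ and $\kappa_n$. By (2)–(4),
$$\varphi_n(y_n)\longrightarrow\varphi(x). \tag{5}$$
In particular, as in the molecular clock argument of Steel *et al.* (1994), order is preserved:
$$x<x'\ \text{ implies }\ y_n<y_n'\ \text{ for large }n. \tag{6}$$

*Fixing a scale.* Choose one observable length, and rescale each $d_n$ so that its $y_n$ equals 1. By Helly's theorem we may assume that $\varphi_n\to\psi$ locally uniformly on $(0,\infty)$, where $\psi$ is the Laplace transform of a measure of mass at most 1. We may also assume that $y_n\to y\in[0,\infty]$ for each of the countably many observable lengths.

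By (5) and monotonicity, $\varphi(x)=\psi(y)$ if $0<y<\infty$. Similarly $\varphi(x)\ge\psi(0)$ if $y=0$, and $\varphi(x)\le\psi(\infty)$ if $y=\infty$. This proves:

> $(*)$ If two observable lengths with different values $x$ have limits $y$ in $(0,\infty)$, then $\psi$ is nonconstant, and $y=H(x)$ for every observable length, where $H$ is the link of $\varphi$ and $\psi$.

We now distinguish three cases, according to how the taxa are spread.

*Case 1: $d$ is unbounded.* Choose taxa $w_1,w_2,\dots$ with $d(1,w_{m+1})\ge d(1,w_m)+m$. By a diagonal argument, we may suppose that the bounded sequence $d(a,w_m)-d(b,w_m)$ converges for all $a,b$. Fix the scale by $d_n(1,2)=1$. For a fixed large $m$, compare the observable lengths
$$x=d(1,w_m),\qquad x'=x+\kappa d(2;1,w_m)\qquad\text{(type I)},$$
$$x=d(w_m,w_{m+1}),\qquad x'=x(1,2,w_m,w_{m+1})\qquad\text{(type II)}.$$
In both types $x<x'$ and $y_n'-y_n\le1$. Since $|\varphi_n'(t)|\le1/t$, we have
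$$\varphi_n(y_n)-\varphi_n(y_n')\le 1/y_n .$$
The left side has a positive limit, so $y_n$ is bounded.

Now $x$ can be arbitrarily large. Hence, by (6), every observable length has a finite limit $y$, and $y\ge1$ for lengths exceeding $d(1,2)$. So $(*)$ applies, $H$ is finite everywhere, and $d_n\to d^*:=H\circ d$. We must show that $d^*$ is proportional to $d$.

In type I, we use the identity $d(b;a,w)+d(a;b,w)=d(a,b)$, which holds in every tree. For $w=w_m$ it gives
$$\begin{aligned}\kappa^*d^*(a,b)={}&H\big(d(a,w)+\kappa d(b;a,w)\big)-H(d(a,w))\\&+H\big(d(b,w)+\kappa d(a;b,w)\big)-H(d(b,w)).\end{aligned}$$
The right side is positive for large $m$, and the left side does not depend on $m$. Hence $\kappa^*>0$ and $H$ is unbounded. Apply Theorem 1(1) with $X_m=d(1,w_m)$. By the mean value theorem, the right side tends to $c\kappa\,d(a,b)$ along a subsequence, with the same $c$ for all pairs. Thus $d^*$ is proportional to $d$.

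In type II, thin the sequence $w_m$ so that $d^*(a,w_m)-d^*(b,w_m)$ also converges for all $a,b$. Put $X_m=d(w_m,w_{m+1})$. By (1),
$$H\big(X_m+d(a,b)+o(1)\big)-H(X_m)=d^*(a,b)+o(1)\qquad(m\to\infty).$$
Taking $(a,b)=(1,2)$ shows that $H$ is unbounded. Theorem 1(1) then gives $d^*=cd$.

*Preparation for bounded $d$.* Label each set of four taxa $i<j<k<l$ by its topology under $d$ and its eventual topology under $d_n$. By Ramsey's theorem, there is an infinite sequence of taxa $w_1<w_2<\cdots$ on which this label is constant.

Neither topology in the constant label can be $ik|jl$ or $il|jk$. Indeed, a resolved tree on five leaves has two disjoint cherries, and a cherry is paired in every quartet containing it. Under the rule $ik|jl$, no pair among five ordered taxa has this property. Under the rule $il|jk$, only the first and last have it.

So each topology is $ij|kl$ or unresolved, and for $i<j<k<l$,
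$$d(w_i,w_k)-d(w_j,w_k)=d(w_i,w_l)-d(w_j,w_l). \tag{7}$$
Each of these equations also holds for $d_n$ when $n$ is large. By (7), $d(w_i,w_k)=p_i+q_k$ for $i<k$, with bounded sequences $p_i$ and $q_k$. After thinning, $p_i\to p$ and $q_k\to q$. Thus $d(w_i,w_k)\to L=p+q\ge0$ as $i<k$ tend to infinity.

*Case 2: $L>0$.* Compound lengths formed from late terms of the sequence tend to a number $L^+>L$. This is $L+\kappa L/2$ in type I, and $2L$ in type II. Discard initial terms so that all distances between the $w_i$ are below $(L+L^+)/2$, and all their compound lengths are above it.

In $M_n$, a compound length is at most twice the largest distance between its taxa. Fix the scale by one compound length formed from the $w_i$. By (6), some pair of its taxa has a limit $y\in[\frac12,1]$. So $(*)$ applies, and
$$H(L)\le1,\qquad H(L^+)\ge\tfrac12 .$$
The same bound on compound lengths, applied to late terms, gives $H(L^+)\le2H(L)$. Hence $L^*=H(L)$ lies in $(0,\infty)$.

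Fix $k\ge2$, and consider the tree that $d_n$ induces on $w_{m+1},\dots,w_{m+2k}$. Let $\ell$ be the total length of its pendant edges, and $t$ that of its interior edges. At rate $s$, the probability of any change on the interior edges is at most $st$. Since $se^{-s\ell}\le1/\ell$, we have under $M_n$
$$\Big|\,\mathbb E\prod_{i=m+1}^{m+2k}f_n(\chi_{w_i})-\langle f_n^{2k}\rangle_{\pi_n}\,\varphi_n(\ell)\Big|\le 2\|f_n\|_\infty^{2k}\,\frac t\ell .$$
The corresponding bound holds under $M$, with a constant depending on $Q$.

Let $n\to\infty$ and then $m\to\infty$. All distances in this tree tend to $L^*$, so $t\to0$ and $\ell\to kL^*$. Under $M$, likewise, $t\to0$ and $\ell\to kL$. As the spectra converge and $\langle f^{2k}\rangle>0$, we obtain
$$\psi(kL^*)=\varphi(kL)\qquad\text{for all }k\ge2 .$$
A finite measure on $(0,1]$ is determined by its moments of order at least 2. Applying this to the images of the two measures under $s\mapsto e^{-sL^*}$ and $s\mapsto e^{-sL}$ gives $\psi(xL^*/L)=\varphi(x)$ for all $x$. Thus $H$ is linear, as required.

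*Case 3: $L=0$.* We first construct numbers $b_i>0$ and $z_k\ne0$, both tending to 0, and observable lengths $x_{ik}=b_i+z_k$ for $k>i+1$. Their counterparts in $M_n$ will satisfy
$$y_{ik,n}-y_{il,n}=y_{jk,n}-y_{jl,n}\qquad\text{for large }n. \tag{8}$$

In type II, take $x_{ik}=x(w_i,w_{i+1},w_k,w_{k+1})$. By (1) and (7), this equals $d(w_i,w_{i+1})+d(w_k,w_{k+1})$, and the same holds in $M_n$.

In type I, put $b_i=p_i+q=\lim_kd(w_i,w_k)$. At most one $b_i$ is zero, and we omit it. The number $t_k=d(w_{k+1};w_i,w_k)$ is positive and tends to 0. By (7) it does not depend on $i$, and the same holds in $M_n$. The two observable lengths
$$d(w_i,w_k)=b_i+(q_k-q),\qquad d(w_i,w_k)+\kappa t_k=b_i+(q_k-q+\kappa t_k)$$
are different. For each $k$, choose one whose bracket is nonzero, and call that bracket $z_k$. Then (8) follows from (7).

Let $\delta>0$. Choose three indices, which we rename $1,2,3$, with $b_1<b_2<b_3<\delta$. Keep only those $k$ so large that every entry in row 1 of the array $x_{ik}$ is below every entry in row 2, and likewise for rows 2 and 3. For $i=2,3$ and large $n$, (6) and (8) give
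$$|y_{ik,n}-y_{il,n}|=|y_{1k,n}-y_{1l,n}|\le\min(y_{ik,n},y_{il,n}).$$
So any two entries of row $i$ differ by a factor of at most 2.

Fix the scale by an entry of row 3. All limits in that row lie in $[\frac12,2]$, so $(*)$ applies and $b_3\in I$. The limits in row 2 are finite and within a factor 2 of one another. By (8) they are not all equal, so they are bounded away from 0, and $b_2\in I$.

By (8), $H(b_3+z_k)-H(b_2+z_k)$ is constant. Theorem 1(2) gives $H(x)=c\max(x-\xi,0)$ with $0\le\xi<\delta$. For $\delta<\min(d(a,b),d(1,2))$, it follows that
$$\lim_n\frac{d_n(a,b)}{d_n(1,2)}=\frac{d(a,b)-\xi}{d(1,2)-\xi}.$$
The left side was fixed at the start of the proof, and $\delta$ is arbitrary. This completes part (1).

Regarding part (2), statement (i) is the case of a constant sequence. If (ii) failed, counterexamples with $n\to\infty$ would contradict part (1), since a displayed quartet is defined by strict inequalities between sums of distances.

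For (iii), measure the discrepancy of a model by
$$\sum_{k=2}^n2^{-k}\,\|P_k-\hat P_k\|_1,$$
where $P_k$ is its spectrum on the first $k$ taxa and $\hat P_k$ lists the observed frequencies. Choose a model whose discrepancy is within $1/N$ of the infimum. The discrepancy of $M$ tends to 0 in probability, so each fitted spectrum converges in probability to the true one. Part (1), applied along almost surely convergent subsequences, gives the claim.

For maximum likelihood, the Kullback–Leibler divergence of $\hat P_n$ from the fitted spectrum exceeds its divergence from the true spectrum by at most $1/N$. The latter is bounded by the $\chi^2$ divergence, whose mean is less than $r^n/N$. Pinsker's inequality shows that the fitted spectra again converge. This completes the proof of Theorem 2.

## NUMBER OF TAXA

We now specialize to the generalized Cavender–Farris model studied by Steel *et al.* (1994). The colors are $\pm1$, and $Q$ is symmetric with nonzero eigenvalue $-1$. For a set $S$ of taxa of even size, let $x(S)$ be the total length of the edges that split $S$ into two odd parts. Then (Hendy, 1989; Steel *et al.*, 1994)
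$$\mathbb E\prod_{a\in S}\chi_a=\varphi(x(S)), \tag{9}$$
and these numbers determine the spectrum. For a pair, the edges in question form its path. For a symmetric difference $S\triangle S'$, they form the symmetric difference of the two edge sets.

When $\mu$ has finite mean, put
$$\rho(D)=\frac{\varphi'(D)}{\varphi'(0)}=\frac{\int se^{-sD}\,d\mu}{\int s\,d\mu}.$$
This measures how far the distance $D$ is from saturation. It is log-convex and decreasing, with $\rho(0)=1$. For gamma rates with mean 1 and shape $\alpha$, it equals $(1+D/\alpha)^{-\alpha-1}$. For any distribution with mean 1 and variance $\sigma^2$, Jensen's inequality gives $\rho(D)\ge e^{-(1+\sigma^2)D}$.

**Theorem 3.** *Consider generalized Cavender–Farris models on $n$ taxa. There are absolute constants $C,c>0$ with the following properties.*

(1) *Let $(d,\mu)$ and $(d',\mu')$ have the same spectrum, where $\mu$ has finite mean and the second model is arbitrary. If $d(a,b)\le d(u,v)=D$ with $u\ne v$, and $\rho=\rho(D)$, then*
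$$\left|\frac{d'(a,b)}{d'(u,v)}-\frac{d(a,b)}{d(u,v)}\right|\le E,$$
*where one may take*

(i) *$E=C\rho^{-12}n^{-1/7}$ in all cases;*

(ii) *$E=C\,(1+\log(1/\rho))\,n^{-1/7}$ if no two taxa are closer than $n^{-1/5}D$ under $d$.*

*In particular, $d'$ displays every quartet of $d$ that has diameter $D$ and interior edge longer than $2ED$.*

(2) *For each $\rho_0>0$ there is an $n_0$ such that the following holds for $n\ge n_0$. If $\mu$ has finite mean and $\rho(1)\ge\rho_0$, and the tree is binary with edge lengths in $[n^{-1/22},n^{1/22}]$, then every model with the same spectrum has the same topology.*

(3) *For every $n\ge5$, there are three models on binary trees that have the same spectrum but resolve the taxa $1,2,3,4$ in the three different ways. In each, all rates lie in $[1,2]$, and this quartet has diameter less than 1 and interior edge of length $cn^{-7}$.*

**Remarks:** Parts (1) and (2) also apply to the Jukes–Cantor and Kimura models, since grouping nucleotides into purines and pyrimidines gives a Cavender–Farris model on the same tree.

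Part (2) contains the two-state identifiability theorem of Mossel and Roch (2013). Their regularity condition bounds $\int_0^K\rho$ from below for a fixed $K$, and by monotonicity and log-convexity this bounds $\rho(1)$ from below.

Some dependence on $\mu$ is unavoidable in part (1). In the construction below, take $X=1$ and $\varepsilon=1/128$. The numbers $x(S)$ are then ordered in the same way in all three trees. So Theorem 1 of Steel *et al.* (1994) supplies rate distributions that give the three trees one spectrum, for every $n$.

**Proof:** The inequality in part (1) is proved in the Appendix. For the statement about quartets, take $u,v$ to realize the diameter. A difference between two of the three sums, divided by the distance from $u$ to $v$, changes by at most $4E$ on passing from $d$ to $d'$. The true gap exceeds $4E$, so the same sum remains strictly the smallest.

Regarding part (2), a *short quartet* is obtained from an interior edge by choosing, in each of the four adjoining subtrees, a leaf with the fewest edges between it and that edge. A binary tree is the only tree displaying all its short quartets (Erdős *et al.*, 1999).

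Here a short quartet has diameter $D\le(2\log_2n+3)n^{1/22}$ and interior edge at least $n^{-1/22}$. Part (1)(ii) applies for large $n$. Log-convexity gives $\log(1/\rho(D))\le\max(1,D)\log(1/\rho_0)$. Hence
$$ED=O\big(n^{2/22-1/7}\log^2n\big)=o\big(n^{-1/22}\big),$$
with constants depending only on $\rho_0$. So the second tree displays every short quartet.

Regarding part (3), start with any of the three resolved trees on $1,2,3,4$, with interior edge of length $\varepsilon\le1/128$. Give the pendant edges of $1,2,3$ the lengths $1/64$, $2/64$, $4/64$. Subdivide the pendant edge of 4 into pieces of lengths $8/64$ and $16/64$. At the new vertex attach, by an edge of length $X$, a fixed rooted binary tree on the other taxa, all of whose edges have length $2X$.

Every $x(S)$ then has the form $kX+u_{kj}(\varepsilon)$, with $0\le k\le4n$ and $1\le j\le8$. The index $j$ records $S\cap\{1,2,3,4\}$, whose size has the parity of $k$. The pair $(k,j)$ attached to $S$, and the number $u_{kj}(0)$, are the same for all three trees. For fixed $k$, the $u_{kj}(0)$ are distinct multiples of $1/64$ in $[0,\frac12)$, and $u_{kj}(\varepsilon)-u_{kj}(0)\in\{0,\varepsilon\}$.

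Put
$$h=\frac1{9(4n+1)},\qquad \tau_k=2-9kh,\qquad \theta_k=\tau_1+\dots+\tau_k,\qquad\theta_0=0.$$
We use the rates $s_{li}=\tau_l-ih$, for $0\le l\le4n$ and $1\le i\le8$. They satisfy $1\le\tau_{l+1}<s_{li}<\tau_l\le2$. Give $s_{li}$ the mass $\omega_{li}\exp\big(X(ls_{li}-\theta_l)\big)$, where the $\omega_{li}$ are to be found. The Laplace transform $\varphi$ of this measure satisfies
$$e^{X\theta_k}\varphi(kX+u)=\sum_{l,i}\omega_{li}\,\exp\big(X[(l-k)s_{li}-\theta_l+\theta_k]\big)\,e^{-s_{li}u}.$$
The square bracket is zero if $l=k$. It equals $\sum_{t=k+1}^l(s_{li}-\tau_t)<0$ if $l>k$, and $\sum_{t=l+1}^k(\tau_t-s_{li})<0$ if $l<k$.

Now impose the square linear system
$$e^{X\theta_k}\,\varphi\big(kX+u_{kj}(\varepsilon)\big)=\sum_{i=1}^8e^{-s_{ki}u_{kj}(0)}\qquad\text{for all }k,j. \tag{10}$$
As $X\to\infty$, its matrix tends to a block diagonal matrix with blocks $V_k(\varepsilon)=\big(e^{-s_{ki}u_{kj}(\varepsilon)}\big)_{j,i}$. Up to row factors bounded above and below, $V_k(\varepsilon)$ is a Vandermonde matrix in the eight nodes $e^{hu_{kj}(\varepsilon)}$. These nodes are at least $h/128$ apart, so Lagrange interpolation gives $\|V_k(\varepsilon)^{-1}\|=O(h^{-7})$.

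The solution of the limiting system is therefore
$$V_k(\varepsilon)^{-1}V_k(0)\mathbf 1=\mathbf 1+O(\varepsilon n^7).$$
Take $\varepsilon=cn^{-7}$ with $c$ small, and then take $X$ large. The system (10) has a positive solution for each of the three trees. The equation for $S=\emptyset$ says that the total mass is 8, and we divide by 8. The right side of (10) does not depend on the tree, so by (9) the three spectra agree. This completes the proof of Theorem 3.

**Open problem:** Find the correct exponent, which Theorem 3 places between $1/7$ and $7$. We have not proved a bound uniform in the placement of the taxa for general reversible $Q$, and we do not know whether Theorem 2 holds without reversibility.

## APPENDIX

**Proof of Theorem 1.** For part (1), the hypotheses give $\varphi(\infty)=\psi(\infty)$. Let $\alpha$ be the infimum of the support of the measure defining $\varphi$, after any atom at 0 has been removed. Define $\beta$ similarly for $\psi$.

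The mean of a probability measure proportional to $e^{-sx}d\nu(s)$ decreases to $\inf\operatorname{supp}\nu$ as $x\to\infty$. Hence both $-\varphi'/(\varphi-\varphi(\infty))$ and $A=-\varphi''/\varphi'$ tend to $\alpha$. Likewise $-\psi'/(\psi-\psi(\infty))$ and $B=-\psi''/\psi'$ tend to $\beta$.

If $\alpha+\beta>0$, take logarithmic derivatives in $\psi(H)-\psi(\infty)=\varphi-\varphi(\infty)$. This gives $H'\to\alpha/\beta\in[0,\infty]$.

If $\alpha=\beta=0$, take logarithmic derivatives in $\psi'(H)H'=\varphi'$. This gives $(1/H')'=A/H'-B(H)$, and so
$$\Big|\frac{d}{dx}\log\Big(1+\frac1{H'}\Big)\Big|\le A+B(H)\longrightarrow0 .$$
Any subsequence along which $H'(X_m)$ converges in $[0,\infty]$ now has the required property.

For part (2), put $t=p'-p$. By the identity theorem, $H(x+t)-H(x)$ equals a positive constant whenever $x$ and $x+t$ lie in $I$. If $I$ had a finite right endpoint, $H$ would tend to infinity there, contradicting this relation. So $I=(\xi,\infty)$ for some $0\le\xi<p$, the link is unbounded, and $H'$ has period $t$ on $I$. Part (1), with $X_m=mt$, shows that $H'$ is constant on $I$. Since $H$ is continuous and vanishes on $[0,\xi]$, the result follows.

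**Proof of Theorem 3(1).** Let $T,T'$ be the two trees, $x(S),y(S)$ the lengths in (9), and $\varphi,\psi$ the two Laplace transforms. We may assume $a\neq b$. Put $S_1=\{a,b\}$, $S_2=\{u,v\}$, $x_j=x(S_j)$ and $y_j=y(S_j)$. Rescale the models so that $x_2=y_2=1$, and define
$$F=\frac{1-\varphi}{|\varphi'(0)|},\qquad G=\frac{1-\psi}{|\varphi'(0)|}.$$
Then
$$F(x(S))=G(y(S))\qquad\text{for every even set }S. \tag{11}$$
Both functions vanish at 0 and are strictly increasing and concave, and their derivatives are Laplace transforms. In particular $x_1,y_1\le1$. We have $F'(0)=1$ and $F'(1)=\rho$, and log-convexity gives $F'(x)\ge\rho^x$ for $x\ge1$.

Put $\eta=n^{-1/7}$ and $R=1+\log(1/\rho)\le1/\rho$. All implied constants below are absolute. The quantity to be bounded is at most 1. By enlarging $C$ we may therefore assume that $R\eta\le c_0$, and in (i) that $\eta\le c_0\rho^{12}$, where $c_0$ is a sufficiently small absolute constant.

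*Step 1: disjoint paths.* We claim that there are at least $\sqrt n/40$ disjoint pairs of taxa whose paths are edge-disjoint in both trees. Families of edge-disjoint pairs were used for related purposes by Steel and Székely (2006) and Mossel and Roch (2013).

Refine each tree to a rooted binary tree, and let $q=\lceil4\sqrt n\rceil$. Repeatedly take a lowest vertex with at least $q$ remaining leaves below it, and remove those leaves as a group. The leaves left over form a last group. In each tree this gives at most $\sqrt n/2$ groups, each of fewer than $2q$ leaves, spanning edge-disjoint subtrees.

The two partitions together cut the taxa into at most $n/4$ cells. We choose pairs within cells, never using a group of either tree twice. After $j\le n/(8q)$ choices, at least $n/2$ taxa lie in no used group, so two of them share a cell and we can continue. This proves the claim.

For each pair, add the lengths of its overlaps with the paths of $S_1$ and $S_2$, in both trees. These sums total at most 4. Keep the fraction $\eta/4$ of the pairs, rounded down, that have the smallest sums. We obtain $P\ge\eta^{-5/2}/200$ pairs whose total overlap is at most $\eta$. For any union $U$ of these pairs, and $j=1,2$,
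$$\begin{aligned}x(U)+x_j-2\eta&\le x(U\triangle S_j)\le x(U)+x_j,\\ y(U)+y_j-2\eta&\le y(U\triangle S_j)\le y(U)+y_j.\end{aligned} \tag{12}$$

Call a pair *long* if its length in $T$ is at least $\tau=10^4\eta^{3/2}$, and *short* otherwise. In case (ii) every pair is long, because $n^{-1/5}\ge\tau$.

*Step 2: at least half the pairs are long.* Let $K=\lceil1/\eta\rceil$. We can form $4K+2$ disjoint blocks, each of $\lceil2/\tau\rceil$ long pairs. Let $U_k$ be the union of the first $k$ blocks, and write
$$X_k=x(U_k),\quad X_{kj}=x(U_k\triangle S_j),\qquad Y_k=y(U_k),\quad Y_{kj}=y(U_k\triangle S_j).$$
Then $X_1\ge2$ and $X_{k+1}\ge X_k+2>X_{k2}$. By (11) and (12), $Y_{k+1}>Y_{k2}\ge Y_k+\frac12$.

The functions $A=-F''/F'$ and $B=-G''/G'$ are nonnegative and nonincreasing. Since $\int_0^1A=\log(1/\rho)$, we have $A\le R$ on $[1,\infty)$.

We need the following estimate. Let $\Phi$ be $F$ or $G$, let $X'\ge X+\frac12$, and let $0\le t\le1$. Suppose that, on $[X-\frac12,X'+1]$, the function $-\Phi''/\Phi'$ is $O(R)$ and is within $\omega$ of a constant $\gamma$. If $p$ and $p'$ lie at most $2\eta$ below $X+t$ and $X'+t$ respectively, then
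$$\log\frac{\Phi(p')-\Phi(p)}{\Phi(X')-\Phi(X)}=-\gamma t+O(\omega+R\eta). \tag{13}$$
Indeed, translating the interval by $t$ multiplies the integral of $\Phi'$ by $e^{-\gamma t+O(\omega)}$. The translated integral is at least a constant multiple of $\Phi'(X+t)/R$. Moving its endpoints by at most $2\eta$ changes it by $O(\eta)\,\Phi'(X+t)$. This proves (13).

We first bound $B$. By (11), and by (13) for $F$ with $\gamma=0$ and $\omega=R$,
$$G(Y_{22})-G(Y_{12})\ge e^{-O(R)}\big(G(Y_2)-G(Y_1)\big).$$
On the other hand, since $G'$ is decreasing and $Y_2-Y_1\ge\frac12$,
$$G(Y_{22})-G(Y_{12})\le\int_{Y_1+1/2}^{Y_2+1}G'\le2\int_{Y_1+1/2}^{Y_2+1/2}G'\le2e^{-B(Y_2+1)/2}\big(G(Y_2)-G(Y_1)\big).$$
Thus $B=O(R)$ on $[Y_2+1,\infty)$.

For $k=5,9,\dots,4K+1$, the intervals $[X_k-\frac12,X_{k+1}+1]$ have disjoint interiors. So do the intervals $[Y_k-\frac12,Y_{k+1}+1]$, which lie in $[Y_2+1,\infty)$. As $A$ and $B$ are monotone, there is one such $k$ for which both vary by only $O(R/K)=O(R\eta)$ on their intervals.

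Put $\alpha=A(X_k)$ and $\beta=B(Y_k)$. Apply (13) to $F$ and to $G$. The two left sides agree by (11), so
$$\alpha x_j=\beta y_j+O(R\eta)\qquad(j=1,2).$$
Hence $\beta=\alpha+O(R\eta)$ and $\alpha(x_1-y_1)=O(R\eta)$. If $\alpha\ge1$, then $x_1-y_1=O(R\eta)$.

If $\alpha<1$, put $J(t)=\int_0^te^{-\alpha z}dz$. The equation $F(X_{kj})-F(X_k)=G(Y_{kj})-G(Y_k)$ reads
$$F'(X_k)\big(J(x_j)+O(R\eta)\big)=G'(Y_k)\big(J(y_j)+O(R\eta)\big).$$
Divide the case $j=1$ by the case $j=2$. Since $1/e\le J'\le1$ on $[0,1]$, we again get $x_1-y_1=O(R\eta)$. This proves (ii), and proves (i) in the present case.

*Step 3: at least half the pairs are short.* Now $\eta\le c_0\rho^{12}$. Let $m=\lceil\eta^{-5/4}\rceil$. We first find a pair $S_0$, of length $x_0\in[\frac13,1+\tau]$ in $T$, whose path in $T$ shares no edge with $m$ of the short pairs.

If $P/4$ short pairs avoid the path from $u$ to $v$, take $S_0=S_2$. Otherwise, at least $P/4$ of them meet this path in edge-disjoint segments, which are ordered along it. Let $\{w,w'\}$ be the middle pair, with $w$ joining the path nearer to $u$. The path from $u$ to $w$ avoids all later pairs, and the path from $w'$ to $v$ avoids all earlier ones. Their lengths add to within $\tau$ of 1, and the longer one serves as $S_0$. Put $y_0=y(S_0)$.

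Let the $m$ pairs have lengths $\ell=\ell_1\le\dots\le\ell_m<\tau$ in $T$, and lengths $\ell_i'$ in $T'$. Their paths are edge-disjoint in $T'$. Thus taking the symmetric difference with pair $i$ changes $y$ by an amount $e_i\le\ell_i'$ that does not depend on which other pairs have been used. By (11),
$$F\Big(x_0+\sum_{i\in\Lambda}\ell_i\Big)=G\Big(y_0+\sum_{i\in\Lambda}e_i\Big)\qquad\text{for all }\Lambda\subseteq\{1,\dots,m\}. \tag{14}$$
In particular $e_1>0$. We now drop the normalization $y_2=1$, and rescale the second model so that $e_1=\ell$.

Then $G(\ell)\le G(\ell_1')=F(\ell)\le\ell$. By concavity, $G(y)\le y$ and $G'(y)\le1$ for $y\ge\ell$. Consequently, for complex $z$,
$$|F'(z)|\le1\quad(\operatorname{Re}z\ge0),\qquad |G'(z)|\le1\quad(\operatorname{Re}z\ge\ell). \tag{15}$$
Also $G(y_0)=F(x_0)\ge\rho/3>\ell$, so $y_0\ge\rho/3$. Since $F'\ge\rho/2$ on $[0,1+2\tau]$, equation (14) and concavity give $G'(y_0)\ge\rho/2$.

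On the disc $|z-y_0|\le\rho^2/24$, Cauchy's estimate and (15) give $|G''|\le6/\rho$, and so $|G'(z)-G'(y_0)|\le\rho/4$. Hence $G$ is injective there, its inverse has derivative at most $4/\rho$ in modulus, and its image contains the open disc of radius $\delta=\rho^3/96$ about $G(y_0)$. By (15), the link $H=G^{-1}\circ F$ extends analytically to $|z-x_0|<\delta$, with $|H'|\le4/\rho$.

Put $z_1=0$ and $z_k=\ell_2+\dots+\ell_k$. By (14),
$$H(x_0+z_k+\ell)-H(x_0+z_k)=\ell\qquad(1\le k\le m).$$
The intervals $(z_k,z_k+\ell)$ are disjoint. They lie in $[0,\delta/10]$, because $m\tau=O(\eta^{1/4})$. By the mean value theorem, $H'-1$ has $m$ distinct zeros within $\delta/10$ of $x_0$. Dividing out these zeros and using the maximum principle gives $|H'-1|\le(5/\rho)3^{-m}$ on $|z-x_0|\le\delta/5$. Integrating, and using (15),
$$|F(x_0+z)-G(y_0+z)|\le3^{-m}\qquad(|z|\le\delta/5). \tag{16}$$

We now carry this estimate back to the origin. Let $t_0=\min(x_0,y_0-\ell)$, which lies in $[\rho/4,3/2]$, and put
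$$\Delta(z)=F(x_0-t_0+z)-G(y_0-t_0+z)\qquad(\operatorname{Re}z\ge0).$$
By (15), $\Delta$ is 2-Lipschitz, and $\Delta(t_0)=0$. So $\Delta(z)/(z+t_0)$ has modulus at most 2. Regard it as a function of $\zeta=(z-t_0)/(z+t_0)$ in the unit disc. By (16), its modulus on $|\zeta|\le\delta/20$ is at most $3^{-m}/t_0\le2\cdot2^{-m}$.

For real $z\in[\eta,4]$ we have $|\zeta|\le1-\eta/3$. Hadamard's three circles theorem gives
$$|\Delta(z)|\le11\cdot2^{-m\eta/(3\log(20/\delta))}=O(\eta),$$
since $m\eta\ge\eta^{-1/4}$ and $\log(20/\delta)=O(\log(1/\eta))$. By the Lipschitz bound, $\Delta=O(\eta)$ on all of $[0,4]$.

At $z=0$, either $x_0-t_0=0$ or $y_0-t_0=\ell$. So one of the two terms of $\Delta(0)$ is at most $\ell\le\eta$, and therefore both are $O(\eta)$. Now $F(t)\ge\rho t/2$ for $t\le x_0$, and $G(t)\ge\rho t/2$ for $t\le y_0$. It follows that both shifts, $x_0-t_0$ and $y_0-t_0$, are $O(\eta/\rho)$. As $F$ and $G$ are subadditive, removing the shifts gives
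$$|F-G|=O(\eta/\rho)\qquad\text{on }[0,4].$$

Finally, $F'\ge\rho^2$ on $[0,2]$, the function $G$ is increasing, and $G(y_j)=F(x_j)$. Hence $y_j=x_j+O(\eta/\rho^3)$ for $j=1,2$. Therefore $y_1/y_2=x_1+O(\eta/\rho^3)$, which proves (i).
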